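# On the Geometry of Prospect Theoretic Correlated Equilibria in Games with Random Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phade and Anantharam studied games with sure payoffs and cumulative prospect theoretic (CPT) preferences. They proved that the Nash equilibria of a non-trivial game lie on the boundary of the set of correlated equilibria, and that with fixed reference points this set is a polytope in $2\times2$ games. We determine exactly which probability weighting functions preserve these results when the payoffs are lotteries that are ordered by stochastic dominance against each profile of the opponents. The polytope property holds in all such $2\times2$ games if and only if the weighting functions satisfy an explicit curvature bound. Otherwise some game of matching pennies type has a disconnected set of correlated equilibria. With reference points allowed to depend on the joint distribution, the boundary property holds in all such non-trivial games if and only if the same bound holds and one explicit degeneracy is absent. Prelec weights pass both tests exactly for exponents at most $1$, and power weights exactly for exponents at most $2$. If the lotteries need not be ordered, every nonlinear weighting gives a disconnected set in some $2\times2$ game.

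## 1 Introduction

In many games a strategy profile determines the payoffs only up to chance. Expected utility theory (EUT) can ignore this, since each lottery can be replaced by its expected utility. Cumulative prospect theory (CPT) [Tversky and Kahneman, 1992] allows no such replacement. The weight of an outcome depends on its rank in the overall lottery, which combines the moves of chance with those of the opponents.

Keskin [2016] introduced Nash and correlated equilibria for CPT players, and Phade and Anantharam [2019] studied their geometry. Their main result carries over to CPT a property of non-trivial games that Nau et al. [2004] had found under EUT:

$$\text{no Nash equilibrium is an interior point of the set of correlated equilibria.}\tag{P}$$

For fixed reference points they also showed that a $2\times2$ game has one of the polytopes of correlated equilibria known from EUT [Calvó-Armengol, 2006], whereas a $3\times3$ game can have a disconnected set. Their positive results hold for all weighting functions, but assume sure payoffs.

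Behind the $2\times2$ result is a single crossing property: a player's preference between two strategies changes only once as her belief moves. Liang et al. [2026] study this property, again for sure payoffs. They verify it for several classes of preferences, including CPT, and show that some other preferences violate it. Under EUT, the behavior of single crossing under averaging is studied by Quah and Strulovici [2012] and Kartik et al. [2024].

We ask how far the results of Phade and Anantharam extend to random payoffs. Some restriction is needed, because with arbitrary lotteries every nonlinear weighting disconnects the correlated equilibria of some $2\times2$ game (section 5). We therefore consider *ordered* games, in which a player's lotteries against each fixed profile of her opponents are comparable by stochastic dominance. In these games the pure best responses do not depend on risk attitudes. They include all games with sure payoffs perturbed by independent additive noise.

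For ordered games we obtain necessary and sufficient conditions on the weighting functions, with no prior smoothness assumption. The polytope property is equivalent to a bound on $w''/w'$. Property (P), for general reference functions, is equivalent to the same bound with one degenerate case removed. We prove sufficiency in section 2. Necessity follows from $2\times2$ counterexamples (section 3). The weighting functions estimated by Tversky and Kahneman satisfy the conditions, while other members of the usual parametric families do not (section 4).

## 2 Preliminaries and main result

A *lottery* $X$ is a compactly supported probability measure on $\mathbb R$, with survival function $G_X(z)=X((z,\infty))$. We write $X\succeq Y$ if $G_X\ge G_Y$, and $X\succ Y$ if in addition $X\ne Y$.

A CPT preference consists of a reference point $r$, a continuous strictly increasing value function $v^r:\mathbb R\to\mathbb R$ with $v^r(r)=0$, and a pair $w=(w^+,w^-)$ of weighting functions. The latter are increasing homeomorphisms of $[0,1]$. The CPT value of $X$ [see Wakker, 2010] is

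$$V^r(X)=\int_r^\infty w^+(G_X(z))\,dv^r(z)-\int_{-\infty}^r w^-(1-G_X(z))\,dv^r(z).$$

Put $W^+=w^+$ and $W^-(u)=1-w^-(1-u)$. Let $W_z=W^+$ for $z\ge r$ and $W_z=W^-$ for $z<r$. Then

$$V^r(X)-V^r(Y)=\int\big[W_z(G_X(z))-W_z(G_Y(z))\big]\,dv^r(z).\tag{2.1}$$

In particular, $X\succ Y$ implies $V^r(X)>V^r(Y)$.

A *game* has finitely many players, finite strategy sets $S_i$ with $|S_i|\ge2$, and a lottery $h_i(s)$ for each player $i$ and each $s\in S=\prod_iS_i$. Compound lotteries are reduced. Thus a player who holds the belief $\pi\in\Delta(S_{-i})$ and plays $s_i$ faces the mixture

$$L_i(\pi,s_i)=\sum_{s_{-i}}\pi(s_{-i})\,h_i(s_i,s_{-i}).$$

**Definition 2.1.** A game is *ordered* if $h_i(s_i,s_{-i})$ and $h_i(d_i,s_{-i})$ are comparable under $\succeq$ for all $i,s_i,d_i,s_{-i}$. It is *non-trivial* if at least one such pair consists of distinct lotteries. An ordered game with two players and $S_1=S_2=\{0,1\}$ is *competitive* if one player always strictly prefers to match the other's pure strategy, and the other always strictly prefers not to.

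As in Phade and Anantharam [2019], player $i$ has value functions $v_i^r(z)$, continuous in $(r,z)$, and a continuous *reference function* $r_i:\Delta(S)\to\mathbb R$. Reference points are *fixed* if every $r_i$ is constant. For $\mu\in\Delta(S)$, let $\mu_i$ be its marginal on $S_i$, and let $\mu_{-i}^{s_i}$ be its conditional distribution on $S_{-i}$ given $s_i$.

**Definition 2.2** (after Keskin [2016]). The set $C_{CPT}$ of *CPT correlated equilibria* consists of those $\mu\in\Delta(S)$ for which

$$V_i^{r_i(\mu)}\big(L_i(\mu_{-i}^{s_i},s_i)\big)\ge V_i^{r_i(\mu)}\big(L_i(\mu_{-i}^{s_i},d_i)\big)$$

for all $i,s_i,d_i$ with $\mu_i(s_i)>0$. The product distributions in $C_{CPT}$ are the *CPT Nash equilibria*.

Interior points are always taken in the affine hull of $\Delta(S)$. For a fixed reference point, $C(i,s_i,d_i)$ denotes the closed set of beliefs at which player $i$ weakly prefers $s_i$ to $d_i$. The known results are as follows.

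**Proposition 2.3** (Phade and Anantharam [2019]). *Suppose all payoffs are sure. Then (P) holds in every non-trivial game. With fixed reference points, $C_{CPT}$ is a convex polytope in every $2\times2$ game, and a single point in a competitive one. With reference point $0$ and non-negative payoffs, the sets $C(i,s_i,d_i)$ are connected.*

We now state our condition. Call $(f,g)$ *admissible* if it is one of $(W^+,W^+)$, $(W^+,W^-)$, $(W^-,W^-)$. Write $\kappa_f=(\log f')'=f''/f'$. For $0<a\le b<1$ define

$$\begin{aligned}
e_1&=a\,[(1-a)\kappa_f(a)-(1-b)\kappa_g(b)],\\
e_2&=-(b-a)\,[a\kappa_f(a)+(1-b)\kappa_g(b)],\\
e_3&=(1-b)\,[b\kappa_g(b)-a\kappa_f(a)].
\end{aligned}$$

These three numbers sum to zero.

**Definition 2.4.** The pair $w$ is *moderate* if $W^+$ and $W^-$ have positive derivatives on $(0,1)$ whose logarithms are locally Lipschitz, and

$$\max\{|e_1|,|e_2|,|e_3|\}\le1\tag{M}$$

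for every admissible $(f,g)$ and all $a<b$ at which $\kappa_f(a)$ and $\kappa_g(b)$ exist.

A moderate pair is *logarithmic* if, for some admissible $(f,g)$, the function $uf'(u)$ is constant on an open interval and $(1-u)g'(u)$ is constant on an open interval to its right.

**Proposition 2.5.** *Fix a pair $w$. Consider ordered games in which every player uses $w$, with arbitrary value functions.*

*(A) The following are equivalent.*

1. *The pair $w$ is moderate.*
2. *With fixed reference points, $C_{CPT}$ is a convex polytope in every $2\times2$ game.*
3. *With fixed reference points, $C_{CPT}$ is connected in every $2\times2$ game.*
4. *With fixed reference points, every non-empty set $C(i,s_i,d_i)$ in every game is connected.*

*(B) The following are equivalent.*

1. *The pair $w$ is moderate and not logarithmic.*
2. *Property (P) holds in every non-trivial game, for all reference functions.*
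3. *With fixed reference points, every competitive game has exactly one CPT correlated equilibrium.*

The proof rests on an identity that explains the numbers $e_k$. Let $f,g$ have the regularity required in definition 2.4. Let $\ell\le m$ be affine maps of $[0,1]$ into itself that send $(0,1)$ into $(0,1)$. Put

$$\rho(p)=\frac{p\,f'(\ell(p))}{(1-p)\,g'(m(p))},\qquad 0<p<1.\tag{2.2}$$

Define the probability vectors

$$\alpha=\big(\ell(1),\,m(1)-\ell(1),\,1-m(1)\big),\qquad \beta=\big(\ell(0),\,m(0)-\ell(0),\,1-m(0)\big),$$

and let $\theta_k=p\alpha_k/(p\alpha_k+(1-p)\beta_k)$, with $0/0=0$. Evaluate the $e_k$ at $a=\ell(p)$ and $b=m(p)$. The denominators of the $\theta_k$ are then $a$, $b-a$ and $1-b$, so

$$\sum_k\theta_ke_k=p(\ell(1)-a)\kappa_f(a)-p(m(1)-b)\kappa_g(b)=p(1-p)\big[\ell'\kappa_f(a)-m'\kappa_g(b)\big].$$

Hence, whenever $\kappa_f(a)$ and $\kappa_g(b)$ exist,

$$p(1-p)(\log\rho)'(p)=1+\sum_k\theta_ke_k.\tag{2.3}$$

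Also, since the three numbers $e_k$ sum to zero,

$$\min_{\theta\in[0,1]^3}\sum_k\theta_ke_k=-\max_k|e_k|.\tag{2.4}$$

**Lemma 2.6.** *Let $w$ be moderate and $(f,g)$ admissible, and suppose that $\ell(1),m(0)\in(0,1)$. Then $\rho$ is non-decreasing. If $w$ is not logarithmic, then $\rho$ is strictly increasing.*

*Proof.* At a point where $\kappa_f$ or $\kappa_g$ does not exist, define it as the upper limit of the nearby values that do exist. This limit is finite. By passing to limits, (M) now holds for all $a<b$. It also holds with $b=a$ for almost every $a$, because a measurable function is approximately continuous almost everywhere.

The lemma is obvious if $\ell$ and $m$ are both constant. Otherwise (M) and (2.3) hold for almost every $p$. (If one of the two maps is constant, the corresponding $\kappa$ is multiplied by zero in (2.3).) Since $\log\rho$ is locally Lipschitz, (2.4) shows that $\rho$ is non-decreasing.

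Suppose that $\rho$ is constant on an open interval $P$. For almost every $p\in P$ we then have $\sum_k\theta_ke_k=-1$. By (2.4), this forces

$$\max_k|e_k|=1,\qquad e_k\le0\ \text{ if }\alpha_k>0,\qquad e_k\ge0\ \text{ if }\beta_k>0.$$

The support of $\alpha$ contains $1$ and another index. The support of $\beta$ contains $3$ and another index. So the supports share an index $j$, and $e_j=0$. The other two $e_k$ equal $\pm1$, so $j$ is the only shared index. In particular, $2$ lies in one of the supports, and $\ell<m$ on $(0,1)$.

*Case 1* ($j=1$). The supports are $\{1,2\}$ and $\{1,3\}$. Thus $m$ is non-constant and $e=(0,-1,1)$. Solving gives $(1-b)\kappa_g(b)=(1-a)/(b-a)$. Since $a$ is an affine function of $b$, the function $(1-b)\kappa_g(b)$ agrees almost everywhere on $m(P)$ with a smooth function $K(b)$.

Fix one $p\in P$ at which these equalities hold. Let $(a_0,b_0)=(\ell(p),m(p))$ and $c=a_0\kappa_f(a_0)$. The bounds $e_2\ge-1$ and $e_3\le1$ at $(a_0,b)$ give

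$$K(b)+c\le\frac1{b-a_0},\qquad K(b)+c\le\frac{1+c}{b}.$$

These hold for almost all $b$ near $b_0$, hence for all such $b$, and both are equalities at $b_0$. The logarithmic derivative of $K+c$ at $b_0$ therefore equals both $-1/(b_0-a_0)$ and $-1/b_0$. This is impossible because $a_0>0$.

*Case 2* ($j=3$). Now $\ell$ is non-constant and $e=(-1,1,0)$. So $-a\kappa_f(a)=b/(b-a)$ agrees almost everywhere on $\ell(P)$ with a smooth function $K(a)$. Fix $(a_0,b_0)$ as before and let $c=-(1-b_0)\kappa_g(b_0)$. The bounds $e_2\le1$ and $e_1\ge-1$ at $(a,b_0)$ give

$$K(a)+c\le\frac1{b_0-a},\qquad K(a)+c\le\frac{1+c}{1-a},$$

with equality at $a_0$. Comparing logarithmic derivatives gives $b_0=1$, which is impossible.

*Case 3* ($j=2$). Both maps are non-constant and $e=(-1,0,1)$. This means that $a\kappa_f(a)=-1$ and $(1-b)\kappa_g(b)=1$. Hence $uf'(u)$ is constant on $\ell(P)$ and $(1-u)g'(u)$ is constant on $m(P)$. After shrinking $P$, the first interval lies to the left of the second. Thus $w$ is logarithmic. $\square$

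For lotteries $X_1,X_0,Y_1,Y_0$, define the *regret*

$$R^r(p)=V^r\big(pX_1+(1-p)X_0\big)-V^r\big(pY_1+(1-p)Y_0\big),\qquad 0\le p\le1.$$

It is continuous in $p$. We drop the superscript when $r$ is fixed. The next proof uses two ideas from comparative statics. One is to integrate pairwise monotone ratios, as in Quah and Strulovici [2012]. The other is to follow an indifference curve, as in the treatment of the Spence–Mirrlees condition by Milgrom and Shannon [1994].

**Lemma 2.7.** *Let $w$ be moderate, $X_1\succ Y_1$ and $Y_0\succ X_0$. For every reference point and value function, the zeros of $R$ form a closed interval in $(0,1)$, with $R<0$ to its left and $R>0$ to its right. If $w$ is not logarithmic, the interval is a single point.*

*Proof.* We begin with a bound on the derivative of $f\in\{W^+,W^-\}$. We have $a\kappa_f(a)=e_1-ae_2/(b-a)$. Applying (M) to $(f,f)$ and letting $b\to1$ gives

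$$u(1-u)|\kappa_f(u)|\le1.\tag{2.5}$$

For $u\le1/2$ it follows that $f'\ge f'(u)/3$ on $[u/2,u]$, and so $uf'(u)\le6$. Arguing in the same way for $u\ge1/2$, we obtain

$$\min\{u,1-u\}\,f'(u)\le6.\tag{2.6}$$

Put $H_1=G_{X_1}-G_{Y_1}\ge0$ and $H_0=G_{Y_0}-G_{X_0}\ge0$. For $\sigma,\tau\in[0,1]$ let

$$u_z(p)=p\,[G_{Y_1}(z)+\sigma H_1(z)]+(1-p)\,[G_{Y_0}(z)-\tau H_0(z)].$$

As a function of $z$, this is the survival function of a mixture of the four lotteries. Let $U_p(\sigma,\tau)$ be its CPT value, so that $R(p)=U_p(1,1)-U_p(0,0)$. For $0<p<1$, the function $U_p$ is continuous, strictly increasing in $\sigma$, and strictly decreasing in $\tau$. On the open square it is continuously differentiable, with

$$A_p:=\partial_\sigma U_p=\int_{H_1>0}p\,W_z'(u_z(p))H_1(z)\,dv^r(z),$$

$$B_p:=-\partial_\tau U_p=\int_{H_0>0}(1-p)\,W_z'(u_z(p))H_0(z)\,dv^r(z).$$

Indeed, $\min\{u_z(p),1-u_z(p)\}\ge p\min\{\sigma,1-\sigma\}H_1(z)$. By (2.6), the first integrand is at most $6/\min\{\sigma,1-\sigma\}$. The second is bounded similarly, so dominated convergence applies.

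Fix $(\sigma,\tau)$ in the open square, and take $z,z'$ with $H_1(z)>0$ and $H_0(z')>0$. Then $u_z(1)$ and $u_{z'}(0)$ lie in $(0,1)$. We claim that

$$\frac{p\,W_z'(u_z(p))}{(1-p)\,W_{z'}'(u_{z'}(p))}$$

is non-decreasing in $p$. If $z\ge z'$, then $u_z\le u_{z'}$ and $(W_z,W_{z'})$ is admissible, so this is lemma 2.6. If $z<z'$, apply that lemma to $(W_{z'},W_z)$ with $\ell(t)=u_{z'}(1-t)$ and $m(t)=u_z(1-t)$. The displayed ratio is then $1/\rho(1-p)$.

Cross-multiplying and integrating over $(z,z')$ shows that $A_p/B_p$ is non-decreasing in $p$. It is strictly increasing if $w$ is not logarithmic.

We have $R(0)<0<R(1)$. Let $p$ be a zero of $R$. For $0<\sigma<1$,

$$U_p(\sigma,0)>U_p(0,0)=U_p(1,1)>U_p(\sigma,1).$$

So the equation $U_p(\sigma,\tau)=U_p(0,0)$ defines a continuous curve $\tau(\sigma)$ from $(0,0)$ to $(1,1)$. Between its endpoints it lies in the open square and has slope $A_p/B_p$. For $0<q<1$,

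$$\frac{d}{d\sigma}U_q(\sigma,\tau(\sigma))=B_q\Big(\frac{A_q}{B_q}-\frac{A_p}{B_p}\Big).$$

Hence $R(q)\ge0$ for $q>p$ and $R(q)\le0$ for $q<p$. Both inequalities are strict if $w$ is not logarithmic. Since this holds for every zero $p$, the lemma follows. $\square$

*Proof of proposition 2.5, sufficiency.* Let $w$ be moderate. Fix $i,s_i,d_i$ and put

$$T=\{s_{-i}:h_i(s_i,s_{-i})\succeq h_i(d_i,s_{-i})\}.$$

Since the game is ordered, $d_i$ gives a strictly dominating lottery outside $T$. Suppose that $s_i$ is weakly preferred to $d_i$ at a belief $\pi$, for some reference point. Then $\pi(T)>0$. If also $\pi(T)<1$, define

$$\pi_p=p\,\pi(\cdot\mid T)+(1-p)\,\pi(\cdot\mid T^c),\qquad X_j=L_i(\pi_j,s_i),\qquad Y_j=L_i(\pi_j,d_i)\quad(j=0,1).$$

Then $Y_0\succ X_0$ and $X_1\succeq Y_1$. The weak preference at $\pi$ forces $X_1\ne Y_1$. So lemma 2.7 applies along the segment $(\pi_p)$, for every reference point.

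With a fixed reference point, it follows that $C(i,s_i,d_i)$ contains the segment from each of its points $\pi$ to $\pi(\cdot\mid T)$. It also contains the face $\Delta(T)$. If it is non-empty, it therefore deformation retracts onto this face. This proves (A4).

In a $2\times2$ game, each $C(i,s_i,d_i)$ is thus empty or a closed interval. Each equilibrium condition says that a row or column of $\mu$ lies in a polyhedral cone. This proves (A2) and (A3).

Now suppose also that $w$ is not logarithmic. In a competitive game in which player 1 wants to match, lemma 2.7 gives $\lambda_1,\lambda_2>0$ such that the equilibrium conditions read

$$\mu_{11}\ge\lambda_1\mu_{10},\quad \mu_{01}\le\lambda_1\mu_{00},\quad \mu_{11}\le\lambda_2\mu_{01},\quad \mu_{10}\ge\lambda_2\mu_{00}.$$

As in the case of sure payoffs, these form a cycle,

$$\mu_{11}\le\lambda_2\mu_{01}\le\lambda_1\lambda_2\mu_{00}\le\lambda_1\mu_{10}\le\mu_{11}.$$

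So all are equalities, and there is exactly one solution in the simplex. This proves (B3).

For (B2), it suffices to consider a Nash equilibrium $\hat\mu$ of full support, since any other lies on the boundary of the simplex. Choose $i,s_i,d_i$ whose lotteries differ against some $s_{-i}$. Player $i$ holds the same belief $\pi$ after both signals, so she is indifferent between $s_i$ and $d_i$ at $\pi$. Strict monotonicity gives $0<\hat p:=\pi(T)<1$.

Let $\mu$ be obtained from $\hat\mu$ by replacing the conditional distribution given $s_i$ with $\pi_{\hat p-\epsilon}$. If $\mu\in C_{CPT}$, then $R^r(\hat p-\epsilon)\ge0\ge R^r(\hat p)$ for $r=r_i(\mu)$. This contradicts lemma 2.7. Since $\epsilon>0$ can be arbitrarily small, $\hat\mu$ is not an interior point. $\square$

**Remark 2.8.** This argument treats each player separately, so the players may use different pairs $w$. It also shows that the non-empty sets $C(i,s_i,d_i)$ are contractible.

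## 3 $2\times2$ games

We now construct the counterexamples that complete the proof. Against strategy $j\in\{0,1\}$ of player 2, let player 1 receive $X_j$ from strategy $1$ and $Y_j$ from strategy $0$. Her equilibrium conditions are

$$R^r(p(\mu))\ge0\ge R^r(q(\mu)),\qquad p(\mu)=\frac{\mu_{11}}{\mu_{10}+\mu_{11}},\quad q(\mu)=\frac{\mu_{01}}{\mu_{00}+\mu_{01}},\tag{3.1}$$

where $r=r_1(\mu)$. Each condition is imposed only when its denominator is positive.

We complete the game in two ways. In $\Gamma_{\rm sym}$, player 2 has the payoffs and preferences of player 1, with the roles exchanged. In $\Gamma_{\rm comp}$, she receives $1$ if the two strategies differ and $0$ otherwise. If $X_1\succ Y_1$ and $Y_0\succ X_0$, both games are ordered and non-trivial, and $\Gamma_{\rm comp}$ is competitive.

**Lemma 3.1.** *Let the reference point be fixed. Suppose that $R(1)>0$ and that $R(p_1)\ge0>R(p_2)$ for some $p_1<p_2$. Then $C(1,1,0)$ is disconnected, and so is the set $C_{CPT}$ of $\Gamma_{\rm comp}$.*

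*Proof.* The first claim holds because $C(1,1,0)=\{R\ge0\}$. Whatever her CPT preferences, player 2 maximizes her probability of receiving $1$. Her conditions are thus $\mu_{01}\ge\mu_{11}$ and $\mu_{10}\ge\mu_{00}$.

If $\mu\in C_{CPT}$ had $\mu_{10}+\mu_{11}=0$, then $\mu_{00}=0$ and $q(\mu)=1$, contrary to (3.1). So $p(\mu)$ is a continuous function on $C_{CPT}$, and it omits the value $p_2$.

For each zero $p^*$ of $R$, the product of $(\frac12,\frac12)$ and $(1-p^*,p^*)$ lies in $C_{CPT}$. There are zeros in $[p_1,p_2)$ and in $(p_2,1)$. Hence $p(\mu)$ takes values on both sides of $p_2$. $\square$

**Example 3.2.** Let $w^+(u)=u^3$, $r=0$ and $v(z)=z$. Listing pairs of a probability and an outcome, take

$$X_1=\{(0.05,201);(0.95,1)\},\qquad Y_1=\{(1,1)\},$$

$$X_0=\{(0.1,201);(0.9,0)\},\qquad Y_0=\{(0.1,201);(0.1,1);(0.8,0)\}.$$

With $t=p/(1-p)$, equation (2.1) gives

$$1000\,R(p)=(1-p)^3\,(25t^3-150t^2+210t-7).$$

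The cubic equals $-7$, $78$ and $-52$ at $t=0,1,3$. So the competitive game $\Gamma_{\rm comp}$ has three completely mixed Nash equilibria, and its set $C_{CPT}$ is disconnected.

A general weighting function need not be differentiable, so we smooth it. Fix a smooth probability density that is positive exactly on $(-1,1)$. Let $\zeta:[0,1]\to[-1,1]$ be the decreasing homeomorphism that carries Lebesgue measure to this density. For $f=W^\pm$ put

$$f_\epsilon(u)=\int_0^1f(u+\epsilon\zeta(t))\,dt,\qquad \epsilon<u<1-\epsilon.$$

This function is smooth, has positive derivative, and tends to $f$ locally uniformly as $\epsilon\to0$. Let $\rho_\epsilon$ be the ratio (2.2) formed from $f_\epsilon$ and $g_\epsilon$.

**Lemma 3.3.** *If $w$ is not moderate, there are an admissible $(f,g)$ and affine maps with $0<\ell<m<1$ on $[0,1]$ such that, for arbitrarily small $\epsilon$, the derivative of $\rho_\epsilon$ is negative somewhere.*

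*Proof.* Suppose instead that, for each choice of $f,g,\ell,m$, the function $\rho_\epsilon$ is non-decreasing for all small $\epsilon$. Take $g=f$ and $m\equiv1-\eta$, where $0<\eta<1/3$. Use in turn $\ell(p)=\eta+(1-3\eta)p$ and its reversal $\ell(1-p)$. For all small $\epsilon$ we obtain

$$(1-3\eta)\,\big|(\log f_\epsilon')'(\ell(p))\big|\le\frac1{p(1-p)},\qquad 0<p<1.$$

Since $\eta$ is arbitrary, the functions $\log f_\epsilon'$ with $\epsilon$ small are uniformly Lipschitz on any given non-degenerate compact interval in $(0,1)$. They are also uniformly bounded there, because the integral of $f_\epsilon'$ over the interval has a finite positive limit. By the Arzelà–Ascoli theorem, $f$ has a positive derivative whose logarithm is locally Lipschitz.

Consequently $\rho_\epsilon\to\rho$ pointwise, and $\rho$ is non-decreasing whenever $0<\ell<m<1$. Take $a<b$ at which $\kappa_f(a)$ and $\kappa_g(b)$ exist, and take any $\theta\in(0,1)^3$. With $n=(a,b-a,1-b)$, set

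$$p=\sum_kn_k\theta_k,\qquad \alpha_k=\frac{n_k\theta_k}{p},\qquad \beta_k=\frac{n_k(1-\theta_k)}{1-p}.$$

These positive probability vectors define affine maps $0<\ell<m<1$ that realize $(a,b,\theta)$ at $p$. By (2.3), $\sum_k\theta_ke_k\ge-1$. Since $\theta$ was arbitrary, (2.4) gives (M). Thus $w$ is moderate, a contradiction. $\square$

The next lemma shows that the lotteries themselves can carry out the smoothing.

**Lemma 3.4.** *Suppose that $w$ is not moderate. There are lotteries $X_1\succ Y_1$ and $Y_0\succ X_0$, disjoint bounded intervals $Z_1,\dots,Z_4$, smooth positive functions $E_1,\dots,E_4$ on $(0,1)$, and a point $p_0\in(0,1)$, with the following properties.*

*(i) $(E_1/E_2)'(p_0)>0>(E_3/E_4)'(p_0)$.*

*(ii) If $|r|\le1$ and $v^r$ is affine on each $Z_n$, with total increment $c_n$ there, then on $(0,1)$*

$$R^r=c_1E_1-c_2E_2+c_3E_3-c_4E_4.$$

*Proof.* Take $f,g,\ell,m$ from lemma 3.3. Choose constants $0<\ell_1<\ell_2<\min\ell$, and put $\ell_3=\ell$ and $\ell_4=m$. Put $f_1=f_2=f_3=f$ and $f_4=g$.

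Choose $\epsilon$ and $p_0$ such that $\rho_\epsilon'(p_0)<0$, and such that consecutive members of $0,\ell_1,\dots,\ell_4,1$ differ by more than $4\epsilon$ on $[0,1]$. For $0<\delta<\epsilon$ let

$$E_n(p)=\begin{cases}f_{n,\epsilon}(\ell_n(p)+\delta p)-f_{n,\epsilon}(\ell_n(p)),&n=1,3,\\ f_{n,\epsilon}(\ell_n(p))-f_{n,\epsilon}(\ell_n(p)-\delta(1-p)),&n=2,4.\end{cases}$$

As $\delta\to0$, the ratio $E_1/E_2$ tends to a positive multiple of $p/(1-p)$, and $E_3/E_4$ tends to $\rho_\epsilon$. Their first derivatives converge as well. Fix $\delta$ small enough for (i) to hold.

Choose separated intervals $Z_n=[z_n,z_n+k_n)$, numbered from right to left. Place $Z_n$ in $(1,\infty)$ if $f_n$ is $W^+$, and in $(-\infty,-1)$ if it is $W^-$. This is possible because $(f,g)$ is admissible. For $j=0,1$ define

$$G_{Y_j}(z_n+k_nt)=\ell_n(j)+\epsilon\zeta(t),\qquad 0\le t<1.$$

Let $G_{Y_j}$ equal $0$ to the right of $Z_1$, equal $1$ to the left of $Z_4$, and equal $(\ell_n(j)+\ell_{n+1}(j))/2$ between $Z_{n+1}$ and $Z_n$. Finally put

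$$G_{X_1}=G_{Y_1}+\delta\,\mathbf 1_{Z_1\cup Z_3},\qquad G_{X_0}=G_{Y_0}-\delta\,\mathbf 1_{Z_2\cup Z_4}.$$

All four functions are right-continuous, and they are non-increasing by the choice of $\epsilon$. So they define lotteries. The integrand in (2.1) vanishes outside the intervals $Z_n$, and its integral over $Z_n$ is $(-1)^{n+1}c_nE_n(p)$. $\square$

*Proof of proposition 2.5, necessity.* Suppose first that $w$ is not moderate, and apply lemma 3.4. Choose $\lambda_1,\lambda_2>0$ such that

$$D_1=E_1-\lambda_1E_2,\qquad D_2=E_3-\lambda_2E_4$$

both vanish at $p_0$. Then $D_1'(p_0)>0>D_2'(p_0)$.

For each $t>0$, some value function with reference point $0$ gives $R=D_2+tD_1$. If $t$ is small, then $R(p_0)=0$ and $R'(p_0)<0$, so lemma 3.1 applies. Hence (A2), (A3), (A4) and (B3) all fail.

To refute (B2), choose instead $t>0$ such that $D=D_2+tD_1$ has $D'(p_0)=0$. The function $x=D_1/E_4$ is a smooth coordinate near $p_0$, with $x(p_0)=0$. Write $D/E_4=\psi(x)$, so that $\psi(0)=\psi'(0)=0$.

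Since $\psi''$ is continuous, every neighborhood of $0$ contains a non-degenerate compact interval $J$ on which $\psi$ is convex or concave. For $r\in J$ set

$$c_1=t-\psi'(r),\qquad c_2=\lambda_1c_1,\qquad c_3=1,\qquad c_4=\lambda_2+\psi(r)-r\psi'(r).$$

Take $J\subset(-1,1)$ close enough to $0$ that these numbers are positive. Let $v^r$ vanish at $r$, be affine on $Z_n$ with increment $c_n$, and have slope $1$ elsewhere. For $r\notin J$, use the increments belonging to the nearest point of $J$. This family is continuous in $(r,z)$. For $r\in J$, in the coordinate neighborhood,

$$R^r=E_4\cdot\big[\psi(x)-\psi(r)-\psi'(r)(x-r)\big].\tag{3.2}$$

Pick $p^*$ in that neighborhood with $x(p^*)$ in the interior of $J$. Let $\hat\mu$ be the product distribution under which each player chooses strategy $1$ with probability $p^*$. On a small closed neighborhood of $\hat\mu$, define

$$r_1(\mu)=\begin{cases}x(q(\mu))&\text{if }\psi\text{ is convex on }J,\\ x(p(\mu))&\text{otherwise.}\end{cases}$$

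Extend $r_1$ continuously to the simplex. Near $\hat\mu$, equation (3.2) gives $R^r(p(\mu))\ge0=R^r(q(\mu))$ in the first case, and $R^r(p(\mu))=0\ge R^r(q(\mu))$ in the second. So (3.1) holds throughout a neighborhood of $\hat\mu$. In $\Gamma_{\rm sym}$ the same is true for player 2. Thus $\hat\mu$ is a Nash equilibrium in the interior of $C_{CPT}$.

It remains to treat a logarithmic pair. Take points $a<b$ in the two intervals of definition 2.4, and take $p_0\in(a,b)$. Put $s=a/p_0$ and $t=(1-b)/(1-p_0)$, and let $s',t'<1$ be slightly larger than $s,t$. Fix the reference point and the value function. Choose outcomes $z^+>z^0>z^-$ with $W_z=f$ on $(z^0,z^+)$ and $W_z=g$ on $(z^-,z^0)$.

Let $X_1$ and $Y_1$ give $z^+$ with probabilities $s'$ and $s$. Let $X_0$ and $Y_0$ give $z^-$ with probabilities $t'$ and $t$. All four lotteries give $z^0$ otherwise. Then $X_1\succ Y_1$, $Y_0\succ X_0$, and

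$$R(p)=c^+\big[f(s'p)-f(sp)\big]-c^-\big[g(1-t(1-p))-g(1-t'(1-p))\big],$$

where $c^\pm=|v(z^\pm)-v(z^0)|$. Near $p_0$ the two brackets are positive constants, namely multiples of $\log(s'/s)$ and $\log(t'/t)$. By moving $z^\pm$ we can give $c^+/c^-$ any positive value, so we can make $R$ vanish near $p_0$. Then $\Gamma_{\rm sym}$ has a Nash equilibrium in the interior of $C_{CPT}$, and $\Gamma_{\rm comp}$ has a continuum of Nash equilibria. So (B2) and (B3) fail. $\square$

**Remark 3.5.** The disconnected example needs no special value function. Given another value function $\tilde v$, with its own fixed reference point, replace each outcome $z$ by $\tilde v^{-1}(\lambda v(z))$ for a small $\lambda>0$. This multiplies $R$ by $\lambda$. The lotteries can also be made finite. Rounding all outcomes down to a fine grid preserves $\succeq$ and changes $R$ by a uniformly small amount, so its changes of sign persist.

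**Remark 3.6.** Varying reference points cannot always be avoided when the lotteries are finite. If $w^\pm$ are real analytic on $(0,1)$, the regret between two strategies is then analytic in the belief on the open simplex. In a non-trivial ordered game some such regret is non-zero at a vertex, so it vanishes on no open set. With fixed reference points this already gives (P), whether or not $w$ is moderate.

## 4 Standard weighting functions

Condition (M) involves pairs of probabilities. The following condition involves only one, and is often enough.

**Lemma 4.1.** *Suppose that $w^+$ and $w^-$ have the regularity required in definition 2.4, and that each satisfies*

$$-\frac1u\le\kappa(u)\le\frac1{1-u}\tag{4.1}$$

*wherever its $\kappa$ exists. Then $w$ is moderate. Moreover, a moderate pair that is real analytic on $(0,1)$ is not logarithmic.*

*Proof.* Since $\kappa_{W^-}(u)=-\kappa_{w^-}(1-u)$, both $W^\pm$ satisfy (4.1). Substitution gives

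$$-1\le e_1\le\frac ab,\qquad -\frac{b-a}{1-a}\le e_2\le\frac{b-a}{b},\qquad -\frac{1-b}{1-a}\le e_3\le1.$$

If $f$ is analytic and $uf'(u)$ is constant on an interval, then it is a positive constant on all of $(0,1)$. This is impossible because $f$ is bounded. $\square$

The conditions (A1) and (B1) do differ. If both weighting functions have derivative proportional to $\min\{4,\,1/\min(u,1-u)\}$, the pair satisfies (4.1) and is logarithmic.

**Proposition 4.2.**

*(i) The pair $w^+(u)=w^-(u)=u^\gamma$ is moderate if and only if $0<\gamma\le2$.*

*(ii) The function $\exp\{-(-\ln u)^\gamma\}$ of Prelec [1998] satisfies (4.1) for $0<\gamma\le1$. For $\gamma>1$ it belongs to no moderate pair.*

*(iii) The function $u^\gamma/(u^\gamma+(1-u)^\gamma)^{1/\gamma}$ of Tversky and Kahneman [1992] satisfies (4.1) for $1/2\le\gamma\le1$. For $\gamma=1/3$ it is a weighting function that belongs to no moderate pair.*

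All these functions are analytic on $(0,1)$. In particular, every conclusion of proposition 2.5 holds for the exponents $0.61$ and $0.69$ that Tversky and Kahneman estimated for gains and losses.

*Proof.* (i) For the three admissible pairs, $\max_k|e_k|$ equals $|\gamma-1|$ multiplied by $(b-a)/b$, by $1$, and by $(b-a)/(1-a)$, respectively.

(ii) With $L=-\ln u$, we have

$$1+u\kappa(u)=\frac{1-\gamma}{L}+\gamma L^{\gamma-1}.$$

For $\gamma\le1$ this lies between $0$ and $\max\{1,1/L\}\le1/(1-u)$, which gives (4.1). For $\gamma>1$ it tends to infinity as $u\to0$, contrary to (2.5).

(iii) In this part $w$ denotes the single function. Put $y=1-u$, $c=1-\gamma$ and $k=y^\gamma/(u^\gamma+y^\gamma)$. Differentiation gives

$$\eta:=\frac{uy\,w'}{w}=k-cy,\qquad \Psi:=\eta y\,(1+u\kappa)=(2-c)k^2-(1+2c)ky+c^2y^2+ck.$$

When $\eta>0$, condition (4.1) says that $0\le\Psi\le\eta$.

Let $0\le c\le1/2$. Then $k$ lies between $y$ and $K=\sqrt y/(\sqrt u+\sqrt y)$. With $t=2\sqrt{uy}$,

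$$(K-y)^2=\frac{t^2(1-t)}{4(1+t)}\le\frac1{36}.$$

For the inequality, use $t(1-t)\le1/4$ when $t\le4/5$, and $t^2(1-t)\le1/5$ otherwise. Hence $k\in[y,y+\frac16]$ if $y\le\frac12$, and $k\in[y-\frac16,y]$ if $y\ge\frac12$. In both cases $\eta>0$.

If $y\le\frac12$, then $\Psi\ge k[(1-3c)y+c]\ge0$. If $y\ge\frac12$, then

$$\Psi\ge k\Big[(1-3c+c^2)y+\frac{7c-2}{6}\Big].$$

The bracket is affine in $y$. It equals $(1-2c+3c^2)/6$ at $y=\frac12$ and $(1-2c)(4-3c)/6$ at $y=1$. So again $\Psi\ge0$.

For fixed $y$, the polynomial $\Psi-\eta$ is convex in $c$ and in $k$ separately. It therefore suffices to check $\Psi-\eta\le0$ at the endpoints of their ranges. At $c=0$ it equals $k(2k-y-1)\le0$. At $c=\frac12$, its values at $k=y$, $y+\frac16$ and $y-\frac16$ are

$$-\frac{y^2}4,\qquad -\frac{y^2}4+\frac y6-\frac1{24},\qquad -\frac{y^2}4-\frac y6+\frac18.$$

The first two are always negative, and the third is negative for $y\ge\frac12$. This proves (4.1).

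Finally let $\gamma=1/3$ and write $u/y=s^3$. The inequality $\eta>0$ is equivalent to $3(1-s+s^2)>2$, which always holds, so $w$ is strictly increasing. At $u=1/28$ we have $k=3/4$, $\eta=3/28$ and $uy\kappa=-25/21$, contrary to (2.5). $\square$

## 5 Background risk and unordered games

The lotteries of section 3 were tailored to each cell of the game. We now show that failures can also come from a single noise term that is independent of all strategies. Let $X_1,Y_1,Y_0,X_0$ be the laws of

$$4+\xi,\qquad 3+\xi,\qquad 1+\xi,\qquad \xi,\tag{5.1}$$

respectively. Then $\Gamma_{\rm sym}$ is a stag hunt with background risk $\xi$.

**Example 5.1.** Let $\xi$ be uniform on $\{0,2,4\}$, and let $r=0$ and $v(z)=z$. By (2.1),

$$R(p)=2\Big[w^+\big(\tfrac{2p}3\big)-w^+\big(\tfrac{1+p}3\big)+w^+\big(\tfrac{1+2p}3\big)\Big]-1.$$

Let $w^+$ have slope $3$ on $[\frac49,\frac59]$ and slope $\frac34$ elsewhere. For $\frac13\le p\le\frac23$ the bracket equals $\frac p2-p+\frac{1+p}2=\frac12$, so $R(p)=0$. The uniform distribution is therefore a Nash equilibrium of $\Gamma_{\rm sym}$ in the interior of $C_{CPT}$. Thus (P) can fail even with a fixed reference point and a linear value function.

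All the negative cases of proposition 4.2 violate (2.5). For these, background risk is enough to disconnect $C_{CPT}$, provided we may choose the value function.

**Proposition 5.2.** *Let $f\in\{W^+,W^-\}$ be smooth on $(0,1)$ with $f'>0$, and suppose that $a(1-a)|\kappa_f(a)|>1$ for some $a$. Then there are a noise $\xi$ with values in $\{0,\dots,11\}$, a fixed reference point and a value function for which the game $\Gamma_{\rm comp}$ with payoffs (5.1) has a disconnected set $C_{CPT}$.*

*Proof.* Let $\ell(p)=\eta+(1-3\eta)p$ and $b=1-\eta$. Take $\eta>0$ so small that $a(1-a)\,\ell'\,|\kappa_f(\ell(a))|>1$, and let $0<\delta<\eta/2$.

Write $G(n)=\Pr(\xi>n)$. On $[n,n+1)$, the survival functions of the four lotteries are $G(n-4)$, $G(n-3)$, $G(n-1)$ and $G(n)$. Prescribe these values as follows.

| | $n=5$ | $n=10$ |
|---|---|---|
| if $\kappa_f(\ell(a))<0$ | $b,\ b,\ b,\ b-\delta$ | $\ell(1)+\delta,\ \ell(1),\ \ell(0),\ \ell(0)$ |
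| if $\kappa_f(\ell(a))>0$ | $b+\delta,\ b,\ b,\ b$ | $\ell(1),\ \ell(1),\ \ell(0),\ \ell(0)-\delta$ |

Each row is non-increasing, so it is realized by some $\xi$ with values in $\{0,\dots,11\}$. Take $r=0$ if $f$ is $W^+$, and $r=15$ if it is $W^-$.

The integrand in (2.1) equals a positive function $E(p)$ on one of the intervals $[5,6)$ and $[10,11)$, and a negative function $-F(p)$ on the other. In both rows, as $\delta\to0$,

$$a(1-a)\big(\log(E/F)\big)'(a)\longrightarrow1-a(1-a)\,\ell'\,|\kappa_f(\ell(a))|<0.$$

Fix a small $\delta$ and put $\lambda=E(a)/F(a)$. Then $E-\lambda F$ is positive at some $p_1<a$ and negative at some $p_2>a$.

Let $v$ increase by $1$ over the interval that contributes $E$, by $\lambda$ over the other, and by a sufficiently small amount over the rest of $[0,15]$. Then $R(p_1)>0>R(p_2)$, and lemma 3.1 applies. $\square$

Finally, the restriction to ordered games cannot be removed for any nonlinear weighting.

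**Proposition 5.3.** *Fix a value function and a reference point, and suppose that $w^+$ or $w^-$ is not the identity. Then some $2\times2$ game, not necessarily ordered, has a disconnected set $C_{CPT}$.*

*Proof.* By section 3 and remark 3.5, we may assume that $w$ is moderate. Then some $f\in\{W^+,W^-\}$ has $f'(u_1)>f'(u_0)$ for some $u_0,u_1\in(0,1)$. Choose $b$ with $\max\{u_0,u_1\}<b<1$. Choose outcomes $z^+>z^0>z^-$ on the side of the reference point where $W_z=f$.

Let $Y_j$ be supported on these outcomes, with survival function $u_j$ on $[z^0,z^+)$ and $b$ on $[z^-,z^0)$. Let $X_0=Y_0$, and let $X_1$ have the survival values $u_1+\delta$ and $b-\delta$. With $c^\pm=|v(z^\pm)-v(z^0)|$, we have, as $\delta\to0$,

$$\frac{R(p)}{\delta}\longrightarrow p\,\big[c^+f'(pu_1+(1-p)u_0)-c^-f'(b)\big].$$

Choose the outcomes so that the bracket is negative at $p=0$ and positive at $p=1$. For small $\delta$ we then have $R(0)=0$ and $R(p_2)<0<R(1)$ for some $p_2\in(0,1)$. Apply lemma 3.1 with $p_1=0$. $\square$

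## 6 Conclusions and future work

With sure payoffs, property (P) and the description of $2\times2$ games hold for all weighting functions. With ordered random payoffs, the polytope property holds exactly for the moderate pairs. Property (P), for all reference functions, holds exactly for the moderate pairs that are not logarithmic.

Two narrower questions remain open. One is to characterize (P) when reference points are required to be fixed, where remark 3.6 and example 5.1 give partial answers. The other is to find the exact condition when the noise is additive and independent and the value function is required to be concave.

## References

A. Calvó-Armengol. The set of correlated equilibria of $2\times2$ games. Working paper, Barcelona, 2006.

N. Kartik, S. Lee, and D. Rappoport. Single-crossing differences in convex environments. *Review of Economic Studies*, 91, 2024.

K. Keskin. Equilibrium notions for agents with cumulative prospect theory preferences. *Decision Analysis*, 13(3), 2016.

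H. Liang, S. Mohammadi, and K. Zhang. Fictitious play when agents are not expected-utility maximizers: A geometric analysis in 2-action games. arXiv:2611.17286, 2026.

P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 62(1), 1994.

R. Nau, S. Gomez Canovas, and P. Hansen. On the geometry of Nash equilibria and correlated equilibria. *International Journal of Game Theory*, 32(4), 2004.

S. R. Phade and V. Anantharam. On the geometry of Nash and correlated equilibria with cumulative prospect theoretic preferences. *Decision Analysis*, 16(2), 2019. arXiv:1712.00859.

D. Prelec. The probability weighting function. *Econometrica*, 66(3), 1998.

J. K.-H. Quah and B. Strulovici. Aggregating the single crossing property. *Econometrica*, 80(5), 2012.

A. Tversky and D. Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, 5(4), 1992.

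P. P. Wakker. *Prospect Theory: For Risk and Ambiguity*. Cambridge University Press, 2010.
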